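# THE COST OF BOUNDARIES AND POLES IN ESTIMATING THE DENSITY OF A GENERIC SMOOTH TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study estimation of the density of $X=g(Z)\in\mathbb R^d$, where $g$ is unknown and $Z$ is unobserved. Here $Z$ lies in a compact manifold without boundary of dimension $m\ge d$, the map $g$ has Hölder smoothness $s>2$, and $Z$ has a positive density of smoothness $s-1$. No such $g$ is invertible. The density of $X$ has unknown support, and can have poles or jumps along surfaces with cusps and self-intersections. We find the minimax rates under a nondegeneracy condition that holds for an open dense set of smooth maps. Put $k=m-d+1$,

$$a_n=n^{-(s-1)/(2s-2+d)},\qquad b_n=n^{-sk/(sk+2d-2)}.$$

The squared Hellinger risk has exact order $a_n^2+b_n$. The $L_1$ risk has order $a_n+b_n$, except that our upper bound has a factor $(\log n)^{1/4}$ on $b_n$. The same rates hold in every small neighborhood of every nondegenerate map. Since $a_n$ is the usual interior rate, this shows when boundary effects can be removed in this model. In Hellinger distance they can always be removed if $d=1$ or $m\ge d+3$, and never if $m=d\ge2$. In $L_1$ they can always be removed if $m>d$ or $d\le 8$, but if $m=d\ge10$ they cost a power of $n$ for an interval of values of $s$. For each loss, the upper bound is attained by a bona fide density, without knowledge of the manifold or the smoothness. The estimators are not computationally efficient.

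*Key words and phrases:* Boundary correction, critical values, generative models, Hellinger distance, metric entropy, minimax rate, poles, unknown support.

**1. Introduction.** A density with $\beta$ derivatives on a known cube in $\mathbb R^d$, bounded away from 0 there, can be estimated with Hellinger or $L_1$ error of order $n^{-\beta/(2\beta+d)}$. The purpose of boundary correction is to keep this interior rate despite what happens at the edge of the support. Marron and Ruppert (1994) approached the univariate problem by a change of variables. They gave a separate algorithm for poles and tested it on the square of a uniform variable. They also argued that estimating an unknown endpoint of a bounded density does little harm, and asked how far the choice among their algorithms could be automated.

Their work suggests a general question. If the boundary behavior arises from a smooth transformation of a well-behaved variable, can its effect always be removed?

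The squared uniform variable has a pole because $z\mapsto z^2$ has a critical point. In several dimensions the critical values of a map typically form surfaces, which can cross and have cusps and worse singularities. The same issue arises for generative models, which represent data as a smooth function of noise. There, the Hellinger rates known to us for Hölder classes assume that the function has no critical points.

We answer the question for generic maps of smoothness $s>2$ from a compact manifold without boundary, carrying a positive density of smoothness $s-1$. With $a_n$ and $b_n$ as in the Summary, and over the classes defined in Section 2, we prove

$$c(a_n^2+b_n)\le \inf_{\hat f}\sup_f \mathbf E H^2(f,\hat f)\le C(a_n^2+b_n), \tag{1.1}$$

$$c(a_n+b_n)\le \inf_{\hat f}\sup_f \mathbf E\|f-\hat f\|_1\le C\{a_n+(\log n)^{1/4}b_n\}. \tag{1.2}$$

The rates depend only on $s$ and the two dimensions. They do not depend on which singularities the map has, and the proofs use no classification of singularities.

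The upper bounds have three ingredients. Near its critical set, the map is replaced by Taylor polynomials. Away from that set, the latent space is cut into pieces, and an affine transformation turns the image of each piece into an ordinary smooth density in $d$ variables. The resulting candidates are then compared by tests.

Section 2 defines the model, and Section 3 gives the lower bounds. Section 4 constructs an estimator, and Section 5 modifies it to handle poles in $L_1$. Section 6 makes the procedure automatic. Earlier work is discussed in Section 7. The proofs are collected in the Appendix.

**2. Boundaries created by transformation.** Let $M$ be a compact smooth Riemannian manifold without boundary, of dimension $m\ge d$. Throughout,

$$k=m-d+1,\qquad s>2,\qquad \beta=s-1 .$$

The space $C^a$ consists of the functions whose derivatives of order $j=\lceil a\rceil-1$ are Hölder continuous with exponent $a-j$. Norms on $M$ are taken in a fixed finite atlas.

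For $g:M\to\mathbb R^d$ and a function $w$ on $M$, let $g_\#w$ denote the Lebesgue density of the image under $g$ of the measure $w(z)\,dz$. We observe a random sample $X_1,\dots,X_n$, $n\ge2$, from $f=g_\#w$, where $w$ is a probability density. For nonnegative functions put

$$H_B^2(p,p')=\int_B(\sqrt p-\sqrt{p'})^2,\qquad H=H_{\mathbb R^d}.$$

As an example, let $Z$ be uniform on the unit sphere in $\mathbb R^{m+1}$, and let $X$ be its first $d$ coordinates. Then

$$f(x)\propto(1-|x|^2)^{\alpha}\quad\text{for } |x|<1,\qquad \alpha=k/2-1 . \tag{2.1}$$

At the boundary there is a pole if $k=1$, a jump if $k=2$, a vertical tangent if $k=3$, and a simple zero if $k=4$. All four types are discussed by Marron and Ruppert. When $k=1$ the density is not square integrable, so integrated squared error is not a suitable loss.

Multiplying $g$ by a small constant does not change the estimation problem, so a bound on its Hölder norm is by itself no restriction. Some nondegeneracy is needed. Define

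$$\kappa(g)=\min_{z,\lambda,e}\Big\{|\nabla(\lambda\cdot g)(z)|+|Dg(z)e|+|\nabla^2(\lambda\cdot g)(z)e|\Big\},$$

where $z\in M$, $\lambda$ is a unit vector in $\mathbb R^d$, and $e$ is a unit tangent vector at $z$.

**Condition 1.** $\kappa(g)>0$.

For $d=1$ this says that the Hessian is nonsingular at each critical point. For $d\ge2$ it allows cusps and all other generic singularities, as the first theorem shows.

**Theorem 1.** *The maps satisfying Condition 1 form an open subset of $C^2$. If $g\in C^\infty$ and $\iota$ is a smooth embedding of $M$ in $\mathbb R^N$, then $g+A\iota$ satisfies Condition 1 for Lebesgue almost every $d\times N$ matrix $A$.*

Let $\mathcal G=\mathcal G(M,s,L)$ be the set of pairs $(g,w)$, with $w$ a probability density, such that

$$\|g\|_{C^s}\le L,\qquad \kappa(g)\ge 1/L,\qquad \|w\|_{C^\beta}\le L,\qquad w\ge1/L .$$

We take $L$ large enough that this set is not empty. By Lemma 1 below, the critical points of $g$ have measure zero, so $g_\#w$ exists. Let $\mathcal F=\mathcal F(M,s,L)$ be the class of these densities. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $M,d,s$ and $L$.

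**3. Limits to boundary correction.** The lower bounds hold near every nondegenerate map, even when the distribution of $Z$ is known.

**Theorem 2.** *Let $g_0\in C^s$ satisfy Condition 1, and let $w_0\in C^\beta$ be a positive probability density. For every sufficiently small $\rho>0$, the set $\mathcal F_0=\{g_\#w_0:\|g-g_0\|_{C^s}\le\rho\}$ is contained in some $\mathcal F(M,s,L)$. Moreover, there is $c>0$, depending also on $g_0,w_0$ and $\rho$, such that for all large $n$ every estimator satisfies*

$$\sup_{f\in\mathcal F_0}\mathbf EH^2(f,\hat f)\ge c(a_n^2+b_n),\qquad \sup_{f\in\mathcal F_0}\mathbf E\|f-\hat f\|_1\ge c(a_n+b_n).$$

The form of $b_n$ can be seen in example (2.1). Moving a patch of the boundary of width $h$ outward by $h^s$ carries mass of order $h^{d-1}h^{sk/2}$ out of the support. When this mass is of order $1/n$, the total over all patches is of order $b_n$.

The table shows when $b_n$ exceeds the interior term by a power of $n$.

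| Latent dimension | Boundary in (2.1) | $b_n\gg a_n^2$ (Hellinger) | $b_n\gg a_n$ ($L_1$) |
|---|---|---|---|
| $m=d$ | pole | $d\ge2$ | $s^2<(d-1)(s-2)$ |
| $m=d+1$ | jump | $(d-2)(s-2)>2$ | never |
| $m=d+2$ | vertical tangent | $(d-4)(s-4)>12$ | never |
| $m\ge d+3$ | zero of order at least 1 | never | never |

For instance, let $m=d=2$ and $s=3$. The interior rate for $H^2$ is $n^{-2/3}$, but no estimator does better than $n^{-3/5}$.

The minimum of $s^2/(s-2)$ is 8, so the boundary first dominates the $L_1$ risk in dimension 10, where it does so for $3<s<6$. The logarithm in (1.2) matters only if $m=d$ and $s^2\le(d-1)(s-2)$. In all other cases the $L_1$ risk has exact order $a_n$.

**4. An estimator.** A net for all $C^s$ maps on $M$ has a size governed by $m$, and is too large for our purpose. The next theorem shows that the densities require only $d$ dimensions in the interior and $d-1$ dimensions along the singularities.

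**Theorem 3.** *Let $0<\epsilon\le1$.*

*(a) There is a finite set $\mathcal N\subset\mathcal F$ such that each $f\in\mathcal F$ is within Hellinger distance $C\epsilon$ of $\mathcal N$, and*

$$\log|\mathcal N|\le C\{\epsilon^{-d/\beta}+\epsilon^{-4(d-1)/(sk)}\}.$$

*(b) If $k\ge2$, there is a finite set $\mathcal N\subset\mathcal F$ such that each $f\in\mathcal F$ is within $L_1$ distance $C\epsilon$ of $\mathcal N$, and $\log|\mathcal N|\le C\epsilon^{-d/\beta}$.*

By a *list* we mean a finite set of pairs $(p,B)$, where $p$ is a density and $B\subset\mathbb R^d$. In this section $B$ is always $\mathbb R^d$.

**Algorithm T**—for selecting a Transformation by tests

(1) Take the list given by Theorem 3(a) with $\epsilon^2=\max(a_n^2,b_n)$. For any two entries $(p,B)$ and $(p',B')$, form the test function

$$\psi=1_{B\cap B'}\,\frac{p-p'}{p+p'},\qquad 0/0=0. \tag{4.1}$$

(2) If $k\ge2$, take also the list given by Theorem 3(b) with $\epsilon=a_n$. Its test functions are $\psi=\operatorname{sign}(p-p')$.

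(3) For each list $\mathcal N$ put $\tau=2n^{-1}\log(n|\mathcal N|)$. Call a density $f'$ *acceptable* if, for every list and each of its test functions,

$$\Big|\frac1n\sum_{i=1}^n\psi(X_i)-\int\psi f'\Big|\le\Big(2\tau\int\psi^2f'\Big)^{1/2}+\tau. \tag{4.2}$$

(4) Fix a sequence that is $L_1$-dense in $\mathcal F$. Let $\hat f$ be its first acceptable term, or its first term if none is acceptable.

The estimate belongs to $\mathcal F$, so it is nonnegative and integrates to 1.

**Theorem 4.** *Algorithm T satisfies $\sup_{f\in\mathcal F}\mathbf EH^2(f,\hat f)\le C(a_n^2+b_n)$. If $k\ge2$ or $d=1$, it also satisfies $\sup_{f\in\mathcal F}\mathbf E\|f-\hat f\|_1\le Ca_n$.*

**5. Poles along unknown surfaces.** It remains to treat the $L_1$ risk when $k=1$ and $d\ge2$. Here $a_n^2\le b_n$, and the inequality $\|f-\hat f\|_1\le2H(f,\hat f)$ gives only the rate $b_n^{1/2}$. To improve on this, we remove a thin layer around the poles and approximate the density more closely on the rest.

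**Theorem 5.** *Suppose that $k=1$, $d\ge2$ and $0<\epsilon^2\le t\le1$. There is a list $\mathcal N$ with*

$$\log|\mathcal N|\le C\{(\epsilon^2t)^{-d/(2\beta)}+(\epsilon^2t^3)^{-(d-1)/(2s)}\}$$

*such that each $f\in\mathcal F$ satisfies $H_B(f,p)\le C\epsilon$ for some entry $(p,B)$, and*

$$\int_{B^c}f\le Ct\{\log(e/t)\}^{1/2}\quad\text{for every entry }(p,B).$$

We use all thicknesses of the layer at once. A *dyadic* number means an integer power of 2.

**Algorithm TP**—for Poles, when $k=1$ and $d\ge2$

Use Algorithm T with the following in place of Step (2).

(2\*) For dyadic $t\in[b_n,1]$ put

$$\epsilon_t=a_nt^{-d/(4\beta+2d)}+n^{-s/(2s+d-1)}t^{-\mu},\qquad \mu=\frac{3(d-1)}{2(2s+d-1)}. \tag{5.1}$$

Whenever $\epsilon_t^2\le t$, add the list given by Theorem 5 with $\epsilon=\epsilon_t$. Its test functions are those in (4.1).

**Theorem 6.** *If $k=1$ and $d\ge2$, Algorithm TP satisfies*

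$$\sup_{f\in\mathcal F}\mathbf EH^2(f,\hat f)\le Cb_n,\qquad\sup_{f\in\mathcal F}\mathbf E\|f-\hat f\|_1\le C\{a_n+(\log n)^{1/4}b_n\}.$$

Theorems 2, 4 and 6 together give (1.1) and (1.2) for large $n$, both for $\mathcal F$ and for $\mathcal F_0$.

**6. Automatic choice of algorithm.** So far the algorithms require $M$, and hence the type of boundary, as well as $s$ and $L$. None of these need be known. There are only countably many compact manifolds up to diffeomorphism. Let $M_1,M_2,\dots$ enumerate those without boundary and of dimension at least $d$, each with a fixed metric.

**Algorithm A**—for Automatic selection

(1) Apply Algorithm T or TP, as appropriate, to the first half of the sample. Do this for every nonempty class $\mathcal F(M_i,2+j/n,L)$ with positive integers $i\le n$, $j\le n^2$ and $L\le n$.

(2) Use the second half to select one of these estimates. Use the rule of Birgé (2006) for Hellinger loss, and the minimum distance rule of Devroye and Lugosi (2001) for $L_1$ loss. If there are no candidates, return any fixed density.

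**Theorem 7.** *For every $M$ as in Section 2, every $s>2$ and every $L$, the Hellinger version of Algorithm A attains the upper bound in (1.1) over $\mathcal F(M,s,L)$, and the $L_1$ version attains the upper bound in (1.2).*

**7. Related work and concluding remarks.** Minimax boundary correction for Hölder densities on a known domain is studied by Bertin, El Kolei and Klutchnikoff (2019) and, for very irregular domains, by Bertin and Klutchnikoff (2026). Transformation estimators attain the interior rate in Wang and Marzouk (2022) and, up to a logarithm, in Puchkin et al. (2024). Both papers work with maps of a cube whose Jacobians are bounded away from 0. Theorem 2 shows that the interior rate can fail once critical points are allowed.

Stéphanovitch, Aamari and Levrard (2024) allow arbitrary smooth maps from a torus of dimension at most $d$. They obtain minimax rates, up to logarithms, in the Wasserstein distance and weaker metrics. These losses do not control the density, and no boundary term appears in their rates.

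Estimation of the boundary itself is treated by Korostelev and Tsybakov (1993), Härdle, Park and Tsybakov (1995), and Hall, Nussbaum and Stern (1997). The perturbation of the boundary in the proof of Theorem 2 comes from that literature, and $b_n$ corresponds to the mass of a strip whose width is the error in locating such a boundary. The change at $\alpha=1$, or $k=4$, is familiar from location families with singularities (Ibragimov and Has'minskii, 1981). When $d=1$ there are only finitely many singular points, and it is no surprise that they cost nothing. Our contribution is for $d\ge2$.

Several tools are borrowed. Condition 1 says that $\lambda\cdot g(z)$ is a nondegenerate generating function, as for the phase functions of Hörmander (1971), and Theorem 1 is a standard application of transversality (Golubitsky and Guillemin, 1973). Lemma 1(b) is a simple estimate of near-critical values in the manner of Yomdin (1983). The count of pairs in Lemma 1(c) resembles the argument of Córdoba (1977). Integration by parts away from the critical set, as in Lemma 2, is a standard way to bound total variation; see Bally, Caramellino and Poly (2020), and Davydov (2016) for related bounds. Lemma 3 combines a Whitney decomposition with the coding of Taylor coefficients by Kolmogorov and Tikhomirov (1961). Estimation by tests follows Birgé (1983) and Yatracos (1985), and the ratio in (4.1) is used by Suresh (2021). What we add is the covering bounds of Theorems 3 and 5, the use of all layers together in Theorem 6, and matching lower bounds at every nondegenerate map.

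Some questions remain. We do not know whether the factor $(\log n)^{1/4}$ is needed, or whether the rates can be attained in polynomial time. We have not treated latent spaces with a boundary, Gaussian latent variables, or degenerate maps. In particular, our results do not cover every exponent $\alpha\in(-1,1)$ considered by Marron and Ruppert.

## APPENDIX—Proofs of Theorems 1–7

Write

$$\sigma(z)=\sigma_g(z)=\min_{|\lambda|=1}|\nabla(\lambda\cdot g)(z)|$$

for the smallest singular value of $Dg(z)$. It is bounded and Lipschitz, uniformly over $\mathcal G$. In local coordinates the Hessian changes by a bounded multiple of the gradient. Hence the lower bound on $\kappa(g)$ holds for ordinary derivatives in each chart, with a smaller constant.

All constants in the upper bounds can be taken uniform when $s$ ranges over a compact subset of an interval $(j,j+1]$, with $j\ge2$ an integer. This is used only for Theorem 7.

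**Proof of Theorem 1.** Openness holds because $\kappa$ is continuous on $C^2$. In a chart let $F(z,\lambda)=Dg(z)^T\lambda$, with $\lambda$ on the unit sphere. For $e\in\mathbb R^m$,

$$DF^Te=\big(D^2(\lambda\cdot g)e,\ \ Dg\,e-(F\cdot e)\lambda\big). \tag{A.1}$$

Thus Condition 1 holds exactly when 0 is a regular value of $F$ in each chart. The map $(z,\lambda,A)\mapsto(Dg+A\,D\iota)^T\lambda$ is a submersion, already as a function of $A$. By the parametric transversality theorem, 0 is a regular value of its restriction to almost every fixed $A$. ∎

We use the following consequence of the inverse function theorem. Suppose that $F$ takes values in $\mathbb R^p$, has bounded $C^{1+a}$ norm for some $a>0$ on a fixed neighborhood of a compact set, and satisfies $|DF^Ty|\ge c|y|$ wherever $|F|\le c$. Then, within that compact set,

$$\operatorname{vol}\{|F|\le t\}\le Ct^p . \tag{A.2}$$

Indeed, the set is covered by boundedly many balls, on each of which either $|F|>c/2$ or $F$ can be completed to a uniformly bi-Lipschitz chart.

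**Lemma 1.** *Let $(g,w)\in\mathcal G$ and $0<t\le1$.*

*(a) $\operatorname{vol}\{\sigma\le t\}\le Ct^k$. For fixed $K$, a $t$-separated subset of $\{\sigma\le Kt\}$ has at most $C_Kt^{1-d}$ points.*

*(b) The closed $t^2$-neighborhood $S_t(g)$ of $g(\{\sigma\le2t\})$ has Lebesgue measure at most $Ct^2$.*

*(c) If $k=1$ and $S$ is any set of measure at most $Ct^2$, then $\int_Sg_\#w\le C't\{\log(e/t)\}^{1/2}$.*

*Proof.* (a) For the map $F$ in (A.1) and a unit vector $e$, the bound on $\kappa$ gives $|F|+|DF^Te|\ge c$. By (A.2), the set of $(z,\lambda)$ with $|F|\le Ct$ has volume at most $C't^m$. If $\sigma(z)\le t$, the section of this set at $z$ has measure at least $ct^{d-1}$. This proves the first claim. The second follows by placing disjoint balls of radius $t/2$ around the points, since $k-m=1-d$.

(b) By (a), $\{\sigma\le2t\}$ is covered by $Ct^{1-d}$ balls of radius $t$ centered in it. On each ball $g$ varies by at most $Ct$, and $\lambda\cdot g$ varies by at most $Ct^2$ for some unit $\lambda$. So each ball contributes at most $Ct^{d+1}$ to the measure of $S_t(g)$.

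(c) Now $m=d$. In a chart, and for $|e|=1$, put

$$F_r(z,e)=\frac{g(z+re)-g(z)}r=\int_0^1Dg(z+\theta re)e\,d\theta .$$

For $F_0=Dg(z)e$ we have

$$DF_0^T\lambda=\big(D^2(\lambda\cdot g)e,\ \ Dg^T\lambda-(F_0\cdot\lambda)e\big).$$

Hence $|F_0|+|DF_0^T\lambda|\ge c$ for unit $\lambda$. Also $\|F_r-F_0\|_{C^1}\le Cr^{\min(s-2,1)}$. So (A.2) applies to $F_r$, uniformly for $r$ below some constant $r_0$.

Cover $M$ by boundedly many coordinate balls $U$ of diameter $r_0$, and let $\phi=g_\#1_{U\cap\{\sigma>t\}}$. Lebesgue differentiation and Fatou's lemma give

$$\int\phi^2\le\liminf_{\eta\to0}C\eta^{-d}\operatorname{vol}\{(z,z')\in U^2:\sigma(z)>t,\ |g(z)-g(z')|\le\eta\}.$$

Write $z'=z+re$, so that the last condition becomes $|F_r|\le\eta/r$. If $\sigma(z)>t$ and $r\le ct$, then $|F_r|\ge ct$, which forces $r\le C\eta/t$. By (A.2), the volume above is at most

$$C\int_0^\eta r^{d-1}dr+C\eta^d\Big(\int_\eta^{C\eta/t}\frac{dr}r+\int_{ct}^{r_0}\frac{dr}r\Big)\le C\eta^d\log(e/t).$$

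Thus $\int\phi^2\le C\log(e/t)$. The claim follows from the Cauchy–Schwarz inequality, since $\{\sigma\le t\}$ has probability at most $Ct$. ∎

**Lemma 2.** *Let $(g,w),(\tilde g,\tilde w)\in\mathcal G$ and $\sigma=\sigma_g$. Let $\chi:M\to[0,1]$ be smooth, and suppose that on its support*

$$|g-\tilde g|+\sigma|Dg-D\tilde g|+\sigma|w-\tilde w|\le\delta,\qquad\sigma|\nabla\chi|\le C. \tag{A.3}$$

*Put $u=g_\#(\chi^2w)$ and $\tilde u=\tilde g_\#(\chi^2\tilde w)$.*

*(a) Let $0<q\le k$. If $q<4$, then $H^2(u,\tilde u)\le C_q\delta^{q/2}$. If $q<2$, then $\|u-\tilde u\|_1\le C_q\delta^{q/2}$.*

*(b) Let $k=1$, $2\sqrt\delta\le t\le1$ and $B=S_t(g)^c$. Then $H_B^2(u,\tilde u)\le C\delta^2t^{-3}$. If also $\sigma\le t$ on the support of $\chi$, then $H_B(u,\tilde u)=0$.*

*Proof.* We may assume $\delta\le1/4$. Let $2\sqrt\delta\le t\le1$. Choose a smooth $\zeta:M\to[0,1]$ that is 0 on $\{\sigma\le t\}$ and 1 on $\{\sigma\ge2t\}$, with $|\nabla\zeta|\le C/t$.

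The functions $(1-\zeta^2)\chi^2w$ and $(1-\zeta^2)\chi^2\tilde w$ have integrals at most $Ct^q$. Their images under $g$ and $\tilde g$ are carried by $S_t(g)$, because $\delta\le t^2$. This already gives the last claim of (b).

For the remaining parts, put

$$\xi=\zeta\chi\sqrt w,\qquad g_\theta=g+\theta(\tilde g-g),\qquad p_\theta=(g_\theta)_\#\xi^2,\qquad 0\le\theta\le1 .$$

On the support of $\xi$ we have $|Dg-D\tilde g|\le\delta/\sigma\le\sigma/4$. There $g_\theta$ is a submersion, and the vector field

$$v_\theta=Dg_\theta^T(Dg_\theta Dg_\theta^T)^{-1}(\tilde g-g)$$

satisfies $Dg_\theta v_\theta=\tilde g-g$. The matrix multiplying $\tilde g-g$ is the pseudoinverse of $Dg_\theta$. It has norm at most $C/\sigma$ and derivative at most $C/\sigma^2$. Hence

$$|v_\theta|\le C\delta/\sigma,\qquad|\operatorname{div}v_\theta|\le C\delta/\sigma^2 .$$

Since $|\nabla\xi|\le C/\sigma$, it follows that $|\operatorname{div}(\xi^2v_\theta)|\le\xi R$, where $R=C\delta\sigma^{-2}$ on the support of $\xi$ and $R=0$ elsewhere.

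For smooth $\varphi$ on $\mathbb R^d$, integration by parts gives

$$\frac d{d\theta}\int\varphi(g_\theta)\xi^2=\int\nabla(\varphi\circ g_\theta)\cdot v_\theta\,\xi^2=-\int\varphi(g_\theta)\operatorname{div}(\xi^2v_\theta).$$

By the implicit function theorem $p_\theta(x)$ is $C^1$ in $(\theta,x)$, so $\partial_\theta p_\theta=-(g_\theta)_\#\operatorname{div}(\xi^2v_\theta)$. The Cauchy–Schwarz inequality on each fiber gives $(\partial_\theta p_\theta)^2\le p_\theta\,(g_\theta)_\#R^2$. Integrating over $\theta$ and $x$,

$$H^2(p_0,p_1)\le\tfrac14\int R^2,\qquad\|p_0-p_1\|_1\le C\int R.$$

Replacing $w$ by $\tilde w$ in $p_1$ adds errors of the same orders. This is because $\zeta\chi|w-\tilde w|\le CR$, both densities are bounded below, and taking images increases neither distance.

Finally, summing Lemma 1(a) over dyadic ranges of $\sigma\ge t$ gives $\int R^2\le C_q\delta^2t^{q-4}$ if $q<4$, and $\int R\le C_q\delta t^{q-2}$ if $q<2$. Taking $q=1$ proves (b). Taking $t=2\sqrt\delta$ and adding the mass $Ct^q$ proves (a). ∎

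**Proof of Theorem 2.** The inclusion $\mathcal F_0\subset\mathcal F$ follows from the continuity of $\kappa$. Let $f_0=(g_0)_\#w_0$.

We use Assouad's lemma (Tsybakov, 2009, Chapter 2) in the following form. Let $D_1,\dots,D_N$ be disjoint sets. Suppose that for each $\omega\in\{0,1\}^N$ the class contains a density equal to $f_j$ on each $D_j$ with $\omega_j=1$, and equal to $f_0$ elsewhere. If $H_j^2:=H^2_{D_j}(f_j,f_0)\le1/n$ for all $j$, then the two minimax risks are at least

$$c\sum_jH_j^2\qquad\text{and}\qquad c\sum_j\int_{D_j}|f_j-f_0|\ \ \Big(\ge c\sum_jH_j^2\Big). \tag{A.4}$$

Both of our constructions have the form

$$g_\omega=\Phi_\omega\circ g_0,\qquad\Phi_\omega(x)=x+\delta\sum_j\omega_j\eta_j(x)\,e_d,\qquad\delta=c_1h^s .$$

Here $e_d$ is the last coordinate vector, and the $\eta_j$ are disjointly supported translates of a fixed smooth bump, rescaled to width $h$. For small $c_1$ we have $\|g_\omega-g_0\|_{C^s}\le\rho$, uniformly in $h$ and $\omega$.

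*The interior term.* By Lemma 1(b), the critical values of $g_0$ form a compact null set. Off this set $f_0$ is $C^1$, so there is a closed cube on which $f_0$ is $C^1$ and positive. Divide it into cubes $D_j$ of side $h$, and let $\eta_j$ be supported inside $D_j$.

For small $h$, $\Phi_\omega$ maps each $D_j$ diffeomorphically onto itself. By change of variables,

$$f_j-f_0=-\delta f_0\,\partial_d\eta_j+o(h^\beta)$$

uniformly on $D_j$. So $H_j^2\asymp h^{2\beta+d}$ and $\int_{D_j}|f_j-f_0|\asymp h^{\beta+d}$. With $h$ a small multiple of $n^{-1/(2\beta+d)}$, (A.4) gives the terms $a_n^2$ and $a_n$. This finishes the proof if $d=1$ or $k\ge4$, since then $b_n\le a_n^2$.

*The boundary term.* Let $d\ge2$ and $k\le3$. Write $x=(x',x_d)$ and $g_0=(g',g_d)$.

The critical set of $g'$ lies in $\{\sigma=0\}$, so it is covered by $Ct^{1-d}$ balls of radius $t$ centered in it. The image of each ball under $g'$ has $(d-1)$-dimensional measure at most $Ct^d$. Letting $t\to0$ shows that the critical values of $g'$ form a compact null set. The image $g'(M)$ has interior points, so it contains a closed cube $Q$ of regular values.

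For $x'\in Q$, the fiber $\{g'=x'\}$ is a compact $k$-dimensional manifold. Let $T(x')$ be the maximum of $g_d$ on it. The function $T$ is upper semicontinuous, and $f_0=0$ almost everywhere above its graph.

By compactness, the fibers have charts of uniform size with uniform $C^2$ bounds. At the maximum, $g_d$ has zero gradient along the fiber. Hence $g_d>T(x')-\delta$ on a ball of radius $c\sqrt\delta$ in the fiber. By the coarea formula, for measurable $A\subset Q$ and small $\delta$,

$$\int_{x'\in A,\ x_d>T(x')-\delta}f_0\ \ge\ c|A|\delta^{k/2}. \tag{A.5}$$

Divide $Q$ into cubes $Q_j$ of side $h$, and let $D_j=Q_j\times\mathbb R$. Let $\eta_j=\eta_j(x')$ take values in $[0,1]$, be supported inside $Q_j$, and equal 1 on a cube of side $h/2$. Then $f_j(x)=f_0(x',x_d-\delta\eta_j(x'))$. By (A.5), $f_j$ puts mass at least $ch^{d-1}\delta^{k/2}$ where $f_0$ vanishes. Thus

$$H_j^2\ge ch^{d-1}\delta^{k/2}.$$

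For a matching upper bound, let

$$V(x',a)=\int\big\{f_0(x',y)^{1/2}-f_0(x',y-a)^{1/2}\big\}^2dy .$$

This is even in $a$, and $V(x',a)\le2V(x',a')+2V(x',a-a')$. Averaging over $a'\in[0,\delta]$ gives $V(x',a)\le6\delta^{-1}\int_0^\delta V(x',a')\,da'$ for $0\le a\le\delta$. Apply Lemma 2(a) to $g_0$ and $g_0+ae_d$, with $\chi=1$ and $q=k$. We obtain

$$\sum_jH_j^2\le\frac6\delta\int_0^\delta H^2\big(f_0,f_0(\cdot-ae_d)\big)\,da\le C\delta^{k/2}.$$

So at least half of the indices satisfy $H_j^2\le Ch^{d-1}\delta^{k/2}$. Keep only these, and take $h$ to be a small multiple of $n^{-1/(d-1+sk/2)}$. Then (A.4) applies, and both risks are at least $c\delta^{k/2}\asymp b_n$. ∎

For the next lemma put

$$\gamma=\tfrac14\min(s-2,1/d),\qquad\nu=1+(k/2-1-\gamma)d/\beta .$$

Fix a dyadic $\ell_0\le1/2$ such that $10\ell_0$ is less than the injectivity radius of $M$.

**Lemma 3.** *Let $h\le\ell_0$ be dyadic and $\epsilon>0$. The set $\mathcal G$ can be divided into $N$ cells, with*

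$$\log N\le C\sum_\ell\big(\ell^{1-d}+\epsilon^{-d/\beta}\ell^\nu\big), \tag{A.6}$$

*where the sum is over dyadic $\ell\in[h,\ell_0]$. Each cell has a smooth function $\chi:M\to[0,1]$ with the following properties, for any two members $(g,w)$ and $(\tilde g,\tilde w)$.*

*(a) On the support of $\chi$, we have $\sigma_g\le Ch$, and (A.3) holds with $\delta=Ch^s$.*

*(b) With $f=g_\#w$, $\tilde f=\tilde g_\#\tilde w$, and $u,\tilde u$ as in Lemma 2, for every measurable $B$,*

$$H_B^2(f,\tilde f)\le C\epsilon^2+4H_B^2(u,\tilde u),\qquad\|f-\tilde f\|_1\le C\epsilon+\|u-\tilde u\|_1. \tag{A.7}$$

*Proof. Step 1: coding near the critical set.* For each dyadic $\ell\in[h,\ell_0]$ fix a maximal $\ell$-separated set $Y_\ell\subset M$, with normal coordinates at each of its points. Let $C_0$ be a Lipschitz constant for $\sigma$ over $\mathcal G$. Let $K$ be a large constant, with $K\ge26C_0$ and $K\ell_0\ge\sup\sigma$. One more lower bound on $K$ is imposed in Step 3.

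The *code* of $(g,w)$ records the sets

$$A_\ell=\{y\in Y_\ell:\sigma(y)\le K\ell\}.$$

At each $y\in A_\ell$ it also records the partial derivatives of $g$ of each order $j<s$, rounded to multiples of $\ell^{s-j}$, and those of $w$ of each order $j<\beta$, rounded to multiples of $\ell^{\beta-j}$. Suppose that two pairs have the same entries at $y\in A_\ell$. By Taylor's theorem, on the ball $B(y,8\ell)$ and for these orders,

$$|D^j(g-\tilde g)|\le C_1\ell^{s-j},\qquad|D^j(w-\tilde w)|\le C_1\ell^{\beta-j}, \tag{A.8}$$

where $C_1$ does not depend on $K$.

At level $\ell_0$ there are boundedly many possible entries. Every point of $A_{\ell/2}$ lies within distance $\ell$ of $A_\ell$. So, given level $\ell$, there are at most $\exp(C|A_\ell|)$ choices of $A_{\ell/2}$. By (A.8), each rounded derivative at level $\ell/2$ then has boundedly many possible values. Since $|A_\ell|\le C\ell^{1-d}$ by Lemma 1(a), the number of codes is at most $\exp(C\sum\ell^{1-d})$.

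*Step 2: a partition of unity.* Fix a code. For $y\in Y_\ell$ choose a smooth $\phi_{\ell y}:M\to[0,1]$ that equals 1 on $B(y,\ell)$, is supported in $B(y,2\ell)$, and has $j$th derivatives $O(\ell^{-j})$. Put

$$\chi_\ell=1-\prod_{y\in A_\ell}(1-\phi_{\ell y}),\qquad\chi=\chi_h .$$

For every pair with this code, $\chi_\ell=1$ where $\sigma\le(K-C_0)\ell$, and $\sigma\le(K+2C_0)\ell$ on the support of $\chi_\ell$. Together with (A.8), this proves (a).

Also $\chi_{\ell_0}=1$, and $\chi_\ell=1$ on the support of $\chi_{\ell/2}$. Hence

$$1=\chi^2+\sum_{h<\ell\le\ell_0}\ \sum_{y\in Y_\ell}\pi_{\ell y},\qquad\pi_{\ell y}=(\chi_\ell^2-\chi_{\ell/2}^2)\frac{\phi_{\ell y}}{\sum_{y'\in Y_\ell}\phi_{\ell y'}}\ge0 .$$

These functions depend only on the code, and the $j$th derivatives of $\pi_{\ell y}$ are $O(\ell^{-j})$.

From now on consider only indices with $\pi_{\ell y}\not\equiv0$. For these, $y$ is within $4\ell$ of $A_\ell$, so (A.8) holds on $B(y,4\ell)$. On the same ball, every pair with this code satisfies

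$$K\ell/4\le\sigma\le2K\ell .$$

It follows that there are at most $C\ell^{1-d}$ indices at level $\ell$, and that the balls $B(y,3\ell)$ have bounded overlap over all levels together.

*Step 3: one piece.* Fix a reference pair $(g^*,w^*)$ with this code, and an index $(\ell,y)$. Write $B_r$ for the Euclidean ball of radius $r$ about 0. Rotate the normal coordinates at $y$ so that $Dg^*(0)=\Lambda\Pi$, where $\Pi$ is projection on the first $d$ coordinates and $|\Lambda^{-1}|\le4/(K\ell)$.

For any pair with this code, define on $B_4$

$$G(v)=(\ell\Lambda)^{-1}\{g(\ell v)-g^*(0)\},\qquad W(v)=(\pi_{\ell y}wJ)(\ell v),$$

where $J$ is the volume density in these coordinates. Define $G_0$ and $W_0$ in the same way, with $g$ and $w$ replaced by the Taylor polynomials of $g^*$ and $w^*$ at 0, of degrees $\lceil s\rceil-1$ and $\lceil s\rceil-2$. The derivatives of $G_0$ and $W_0$ of each fixed order are uniformly bounded. By (A.8) and the Hölder bounds,

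$$\|G-G_0\|_{C^s}+\|W-W_0\|_{C^\beta}\le C\ell^{s-2}.$$

Both $G$ and $G_0$ are within $C_2/K$ of $\Pi$ in $C^1$, with $C_2$ independent of $K$. Choose $K$ so large that $\bar G=(G,v_{d+1},\dots,v_m)$ and the corresponding $\bar G_0$ are within $1/10$ of the identity in $C^1$. Their inverses $\Psi$ and $\Psi_0$ then exist on $B_{3.5}$. The first is bounded in $C^s$, and the second in every $C^j$.

On $B_3$ put $E=(\bar G_0-\bar G)\circ\Psi$, which has $C^s$ norm at most $C\ell^{s-2}$. Then $\Psi=\Psi_0\circ(\mathrm{id}+E)$, so

$$\Psi-\Psi_0=\int_0^1D\Psi_0(\mathrm{id}+\theta E)\,E\,d\theta,\qquad\|\Psi-\Psi_0\|_{C^s(B_3)}\le C\ell^{s-2}.$$

It follows that $(W-W_0)\circ\Psi$, $W_0\circ\Psi-W_0\circ\Psi_0$ and $\det D\Psi-\det D\Psi_0$ all have $C^\beta$ norm at most $C\ell^{s-2}$.

The density $p=G_\#W$ is obtained by integrating $(W\circ\Psi)\det D\Psi$ over the last $m-d$ coordinates, and similarly for $p_0=(G_0)_\#W_0$. Both are supported in $\{|x|\le2.1\}$, and

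$$\|p-p_0\|_{C^\beta}\le C\ell^{s-2}. \tag{A.9}$$

The function $p_0$ is the same for all pairs with this code.

For two such pairs put

$$\Delta_{\ell y}=g_\#(\pi_{\ell y}w)-\tilde g_\#(\pi_{\ell y}\tilde w),\qquad q_{\ell y}=g_\#1_{B(y,3\ell)} .$$

Since $\bar G(B_3)\supset B_{2.8}$, the density $G_\#1_{B_3}$ is at least $c$ on $\{|x|\le2.1\}$. Undoing the affine change of variables gives

$$\int\Delta_{\ell y}^2/q_{\ell y}\le C\ell^m\|p-\tilde p\|_\infty^2. \tag{A.10}$$

*Step 4: refining the code.* A ball of radius $r$ in $C^\beta$, on a fixed cube in $\mathbb R^d$, can be divided into at most $\exp\{C(r/\eta)^{d/\beta}\}$ sets of sup-norm diameter at most $\eta$ (Kolmogorov and Tikhomirov, 1961). This holds for all $\eta>0$, since one set suffices if $\eta\ge2r$.

Apply this to (A.9) for each index, with $\eta=\epsilon\ell^{\gamma-k/2}$. Two pairs belong to the same cell if they have the same code and their functions $p$ fall in the same set for every index. The logarithm of the number of cells for one code is at most

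$$C\sum_\ell\ell^{1-d}\big(\ell^{s-2+k/2-\gamma}/\epsilon\big)^{d/\beta}=C\epsilon^{-d/\beta}\sum_\ell\ell^\nu .$$

This proves (A.6).

Within a cell, let $\Delta=\sum\Delta_{\ell y}$, so that $f-\tilde f=\Delta+u-\tilde u$. Bounded overlap and $w\ge1/L$ give $\sum q_{\ell y}\le Cf$. By the Cauchy–Schwarz inequality and (A.10),

$$\int\frac{\Delta^2}f\le C\sum_{\ell,y}\int\frac{\Delta_{\ell y}^2}{q_{\ell y}}\le C\sum_\ell\ell^{1-d+m}\epsilon^2\ell^{2\gamma-k}\le C\epsilon^2 .$$

In particular $\|\Delta\|_1\le C\epsilon$. Since $u\le f$ and $\tilde u\le\tilde f$, we also have pointwise

$$\big(\sqrt f-\tilde f^{1/2}\big)^2\le\frac{(f-\tilde f)^2}{f+\tilde f}\le\frac{2\Delta^2}f+4\big(\sqrt u-\sqrt{\tilde u}\big)^2 .$$

This proves (A.7). ∎

**Proof of Theorem 3.** Choose one density from each cell of Lemma 3. Note that $\sum\ell^{1-d}\le C\{h^{1-d}+\log(1/h)\}$. Also $\nu\ge1/4$ if $k\ge2$ or $d=1$, and in these cases $\sum\ell^\nu\le C$.

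(a) Take $q=\min(k,4-1/d)$ and $h\asymp\epsilon^{4/(sq)}$. By Lemma 2(a) and (A.7), the cells have Hellinger diameter at most $C\epsilon$. If $k\le3$, then $q=k$ and $h^{1-d}\asymp\epsilon^{-4(d-1)/(sk)}$. If $k\ge4$, then $4(d-1)/q\le d$, so $h^{1-d}\le C\epsilon^{-d/\beta}$.

It remains to bound the second part of (A.6) when $k=1$ and $d\ge2$. Then $\epsilon\asymp h^{s/4}$, and

$$\epsilon^{-d/\beta}\sum_\ell\ell^\nu\le C\log(1/h)\Big[h^{-sd/(4\beta)}+h^{1-d+\{3(s-2)/4-\gamma\}d/\beta}\Big]\le Ch^{1-d}.$$

The last step uses $sd/(4\beta)<d/2\le d-1$ and $\gamma<3(s-2)/4$.

(b) Take $q=2-1/d$ and $h\asymp\epsilon^{2/(sq)}$. The cells have $L_1$ diameter at most $C\epsilon$. Since $2(d-1)/q\le d$, we have $h^{1-d}\le C\epsilon^{-d/\beta}$. ∎

**Proof of Theorem 4.** We have $a_n^{-d/\beta}=na_n^2$ and $b_n^{-2(d-1)/(sk)}=nb_n$. So each list satisfies $\tau\le C\epsilon^2$, where $\epsilon$ is the accuracy used to build it.

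By Bernstein's inequality, for a given $\psi$ the true density satisfies (4.2) with last term $2\tau/3$ in place of $\tau$, except with probability at most $2e^{-n\tau}$. Over all test functions of a list, the exceptional probability is at most $2n^{-2}$. Both losses are at most 2, so this event contributes negligibly to the risks.

Outside it, $f$ satisfies (4.2) strictly for finitely many bounded functions. Hence some term of the dense sequence is acceptable, and so $\hat f$ is acceptable. Therefore every test function satisfies

$$\Big|\int\psi(f-\hat f)\Big|\le2\Big\{\tau\int\psi^2(f+\hat f)\Big\}^{1/2}+2\tau. \tag{A.11}$$

Consider any list with test functions (4.1). Choose entries with $H_B(f,p)\le\eta$ and $H_{B'}(\hat f,p')\le\eta$, where $\eta=C\epsilon$. For their test function put

$$\Gamma=\int\psi(p-p')=\int\psi^2(p+p')\ \ge\ H^2_{B\cap B'}(p,p').$$

We use the pointwise inequalities

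$$|f-p|\le2\sqrt p\,|\sqrt f-\sqrt p|+(\sqrt f-\sqrt p)^2,\qquad f\le2p+2(\sqrt f-\sqrt p)^2 .$$

The first gives $|\int\psi(f-p)|\le2\eta\sqrt\Gamma+\eta^2$, and the same bound holds for $\hat f-p'$. The second gives $\int\psi^2(f+\hat f)\le2\Gamma+4\eta^2$. By (A.11),

$$\Gamma\le4\eta\sqrt\Gamma+2\eta^2+2\{\tau(2\Gamma+4\eta^2)\}^{1/2}+2\tau .$$

Thus $\Gamma\le C\epsilon^2$, and by the triangle inequality

$$H_{B\cap B'}(f,\hat f)\le C\epsilon. \tag{A.12}$$

For the first list this is the Hellinger bound. If $d=1$, then $b_n=1/n$, and $\|f-\hat f\|_1\le2H(f,\hat f)\le Ca_n$.

If $k\ge2$, choose $p$ and $p'$ in the second list within $L_1$ distance $Ca_n$ of $f$ and $\hat f$. With $\psi=\operatorname{sign}(p-p')$, (A.11) gives

$$\|p-p'\|_1\le Ca_n+\Big|\int\psi(f-\hat f)\Big|\le C'a_n .$$

The triangle inequality completes the proof. ∎

**Proof of Theorem 5.** Apply Lemma 3, with $h$ the largest dyadic number not exceeding

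$$c\max\{t,(\epsilon^2t^3)^{1/(2s)}\}.$$

Since $\epsilon^2\le t$, we have $\delta=Ch^s\le t^2/4$ if $c$ is small. From each cell choose a pair $(g,w)$, and enter $p=g_\#w$ and $B=S_t(g)^c$ in the list. The bound on $\int_{B^c}f$ follows from Lemma 1(b) and (c).

If the maximum equals $t$, then $\sigma\le Ch\le t$ on the support of $\chi$. Otherwise $\delta^2t^{-3}\le C\epsilon^2$. In both cases, Lemma 2(b) and (A.7) give $H_B(f,p)\le C\epsilon$ throughout the cell.

Finally, $\sum\ell^{1-d}\le Ch^{1-d}\le C(\epsilon^2t^3)^{-(d-1)/(2s)}$. Since $\nu+d/(2\beta)=1-\gamma d/\beta\ge3/4$ and $h\ge ct/2$, we also have $\sum\ell^\nu\le Ch^{-d/(2\beta)}\le Ct^{-d/(2\beta)}$. Now apply (A.6). ∎

**Proof of Theorem 6.** The two terms of (5.1) ensure, respectively, that the two terms in the bound on $\log|\mathcal N|$ in Theorem 5 are at most $n\epsilon_t^2$. So the list for $t$ has $\tau\le C\epsilon_t^2$. There are $O(\log n)$ lists. As in the proof of Theorem 4, (A.12) holds for all of them outside an event of probability $O(n^{-2}\log n)$. In particular $H^2(f,\hat f)\le Cb_n$.

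Outside that event, for each dyadic $t\in[b_n,1]$ there is a set $E_t$ such that

$$H_{E_t^c}(f,\hat f)\le C\epsilon_t,\qquad\int_{E_t}(f+\hat f)\le Ct\{\log(e/t)\}^{1/2}.$$

If $\epsilon_t^2\le t$, take $E_t=(B\cap B')^c$ from (A.12). Otherwise $\epsilon_t^2>b_n$, and the empty set will do.

Let $D_t$ be the set of $x$ for which $t$ is the largest of these numbers with $x\notin E_t$. Then $D_t\subset E_{2t}$ for $t<1$. The points in no $D_t$ lie in $E_t$ for the smallest $t$, which is less than $2b_n$. For any set $D$,

$$\int_D|f-\hat f|\le H_D(f,\hat f)\Big\{2\int_D(f+\hat f)\Big\}^{1/2}.$$

Summing over the pieces,

$$\|f-\hat f\|_1\le Cb_n(\log n)^{1/4}+C\sum_t\epsilon_t\,t^{1/2}\{\log(e/t)\}^{1/4}.$$

The first term of (5.1) contributes at most $Ca_n$, since $d/(4\beta+2d)<1/2$. The second contributes at most

$$C(\log n)^{1/4}\sum_tn^{-s/(2s+d-1)}t^{1/2-\mu}.$$

The summand is monotone in $t$. It equals $b_n$ at $t=b_n$, and $n^{-s/(2s+d-1)}$ at $t=1$.

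If $s\le d-2$, then $\mu-1/2\ge1/(2s+d-1)$, and the geometric sum is at most $Cb_n$. If $s>d-2$, then $s^2>(d-1)(s-2)$, and both end values are smaller than $a_n$ by a power of $n$. In that case the whole contribution is $O(a_n)$. ∎

**Proof of Theorem 7.** We use two published results. Given $N$ fixed densities $p_i$ and a sample of size $n$ from any density $f$, there are selection rules satisfying, respectively,

$$\mathbf EH^2(f,p_{\hat\imath})\le C\Big\{\min_iH^2(f,p_i)+\frac{\log2N}n\Big\},$$

$$\mathbf E\|f-p_{\hat\imath}\|_1\le3\min_i\|f-p_i\|_1+C\Big(\frac{\log2N}n\Big)^{1/2},$$

with $C$ universal (Birgé, 2006, Section 9; Devroye and Lugosi, 2001, Chapter 6). Apply these conditionally on the first half of the sample. Since $N\le n^4$, the remainder terms are $o(a_n^2)$ and $o(a_n)$.

Given $M,s$ and $L$, choose $M_i$ diffeomorphic to $M$. For large $n$ the grid contains a value $s'\in(s-1/n,s]$, and $\lceil s'\rceil=\lceil s\rceil$. Changing the latent variable by the diffeomorphism shows that $\mathcal F(M,s,L)\subset\mathcal F(M_i,s',L')$, for an integer $L'$ not depending on $n$. For large $n$ this class is among those used in Step (1).

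The rates for $s'$ and $s$ differ by bounded factors, and the constants in Theorems 4 and 6 stay bounded as $s'\uparrow s$. The estimate for this class therefore has the required risk. Small $n$ are absorbed in the constant. ∎

## REFERENCES

Bally, V., Caramellino, L., and Poly, G. (2020), "Regularization lemmas and convergence in total variation," *Electronic Journal of Probability*, **25**; arXiv:1907.12328.

Bertin, K., El Kolei, S., and Klutchnikoff, N. (2019), "Adaptive density estimation on bounded domains," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **55**; arXiv:1810.11107.

Bertin, K., and Klutchnikoff, N. (2026), "A minimax theory for pointwise density estimation on geometrically complex domains," arXiv:2611.38359.

Birgé, L. (1983), "Approximation dans les espaces métriques et théorie de l'estimation," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **65**, 181–237.

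Birgé, L. (2006), "Model selection via testing: an alternative to (penalized) maximum likelihood estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**, 273–325.

Córdoba, A. (1977), "The Kakeya maximal function and the spherical summation multipliers," *American Journal of Mathematics*, **99**, 1–22.

Davydov, Y. (2016), "On distance in total variation between image measures," arXiv:1611.03009.

Devroye, L., and Lugosi, G. (2001), *Combinatorial Methods in Density Estimation.* Springer, New York.

Golubitsky, M., and Guillemin, V. (1973), *Stable Mappings and Their Singularities.* Springer, New York.

Hall, P., Nussbaum, M., and Stern, S. E. (1997), "On the estimation of a support curve of indeterminate sharpness," *Journal of Multivariate Analysis*, **62**, 204–232.

Härdle, W., Park, B. U., and Tsybakov, A. B. (1995), "Estimation of non-sharp support boundaries," *Journal of Multivariate Analysis*, **55**, 205–218.

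Hörmander, L. (1971), "Fourier integral operators. I," *Acta Mathematica*, **127**, 79–183.

Ibragimov, I. A., and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Kolmogorov, A. N., and Tikhomirov, V. M. (1961), "ε-entropy and ε-capacity of sets in functional spaces," *American Mathematical Society Translations, Series 2*, **17**, 277–364.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction.* Springer, New York.

Marron, J. S., and Ruppert, D. (1994), "Transformations to reduce boundary bias in kernel density estimation," *Journal of the Royal Statistical Society, Series B*, **56**, 653–671. Also Institute of Statistics Mimeo Series #2300, University of North Carolina, 1993.

Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., and Naumov, A. (2024), "Rates of convergence for density estimation with generative adversarial networks," *Journal of Machine Learning Research*, **25**; arXiv:2102.00199.

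Stéphanovitch, A., Aamari, E., and Levrard, C. (2024), "Wasserstein generative adversarial networks are minimax optimal distribution estimators," *Annals of Statistics*, **52**; arXiv:2311.18613.

Suresh, A. T. (2021), "Robust hypothesis testing and distribution estimation in Hellinger distance," *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics.*

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, S., and Marzouk, Y. (2022), "On minimax density estimation via measure transport," arXiv:2207.10231.

Yatracos, Y. G. (1985), "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *Annals of Statistics*, **13**, 768–774.

Yomdin, Y. (1983), "The geometry of critical and near-critical values of differentiable mappings," *Mathematische Annalen*, **264**, 495–515.
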